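# A short proof of Parrilo's semidefinite test for matrix copositivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Parrilo introduced a system of linear matrix inequalities that certifies copositivity of a real symmetric matrix, and that accepts every sum of a positive semidefinite and a nonnegative matrix. We give a short proof of this theorem that uses no sums of squares. The first assertion follows from Parrilo's own argument, written as one identity. For the second, we obtain a feasible point by lowering the diagonal of the nonnegative summand. This replaces a formula in the original proof that fails as printed. The same identity reduces Parrilo's decomposition of Baston's cyclic forms to a table with three rows.

## 1 Introduction

A real symmetric matrix $M$ is *copositive* when $x^TMx\ge 0$ for every vector $x$ with nonnegative entries. Recognizing such matrices is co-NP-complete [10], so one looks for certificates that can be found by semidefinite programming. The classical certificate is a decomposition

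$$M=P+N,\qquad P \text{ positive semidefinite},\quad N_{ij}\ge 0. \tag{1}$$

Parrilo [11] placed (1) at the bottom of a hierarchy of sum of squares tests, and wrote the next level as an explicit system of linear matrix inequalities (LMIs). His main theorem [11, Theorem 1] has two parts: feasibility of the system implies copositivity, and (1) implies feasibility. He also showed that the system accepts a family of extreme copositive forms, due to Baston [2], for which (1) fails.

The first part of the theorem already has a very short proof, which we keep. Our simplification concerns the second part. The known proofs pass through sums of squares of sextic forms and a description of their structure. We show that it is enough to change the diagonal of $N$.

Section 2 fixes notation and reviews the earlier proofs, and section 3 records the identity used throughout. Section 4 proves the theorem and then, for completeness, two known facts that place it in the hierarchy. Section 5 treats the Horn and Baston forms, and section 6 concludes.

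## 2 Background

All matrices are real, symmetric and of order $n$. We write $A\succeq 0$ for positive semidefiniteness, $e_i$ for the unit vectors, and $S(x)=x_1+\dots+x_n$. A matrix is *strictly copositive* if its quadratic form is positive at every nonzero $x\ge0$. Level $r$ of Parrilo's hierarchy asks whether

$$F_r(z):=S(x)^r\,x^TMx,\qquad x=(z_1^2,\dots,z_n^2),$$

is a sum of squares. Success at level $r$ clearly implies copositivity, as well as success at level $r+1$.

The standard proof that (1) implies feasibility of the LMIs has three steps. Condition (1) makes $F_0$ a sum of squares. Hence $F_1$ is a sum of squares. Finally, every such representation of $F_1$ can be converted into a solution of the LMIs. The last step is outlined in [11] and proved by Bomze and de Klerk [3]. The shortest treatment we know is that of Laurent and Vargas [9, Lemma 2.2 and Remark 2.3]. It applies a structure theorem for even sums of squares, due to Zuluaga, Vera and Peña [12], and then compares coefficients.

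A direct substitution is also proposed in [11]. As printed, it does not satisfy the LMIs (see Example 1). The idea of looking for a direct substitution is Parrilo's, and we supply a valid one.

The squares used in section 5 are also Parrilo's. The negative entries of Baston's matrices form a triangle-free graph, and de Klerk and Pasechnik [4] proved that level one accepts the $\pm1$ matrix associated with any such graph. The work closest to section 5 is that of Baek and Vargas [1, Lemma 3.3 and Theorem 3.4], who treat unit-diagonal matrices with entries in $\{-1,0,1\}$. Their identity contains the expression $a+b+c-ab-bc-ca$ that appears below, and they too evaluate it by sign pattern. Counts of triples of this kind go back at least to Goodman [7]. What we add there is only the count modulo 3, which gives Parrilo's remainder in closed form.

## 3 The cubic decomposition

Given symmetric matrices $\Lambda^1,\dots,\Lambda^n$, define

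$$t_{ijk}:=\Lambda^i_{jk}+\Lambda^j_{ki}+\Lambda^k_{ij} \tag{2}$$

for all $i,j,k$, distinct or not. These numbers are invariant under permutations of the three indices. For every $M$,

$$S(x)\,x^TMx=\sum_i x_i\;x^T(M-\Lambda^i)x+\frac13\sum_{i,j,k}t_{ijk}\,x_ix_jx_k . \tag{3}$$

Indeed, each of the three terms in (2) contributes $\sum_i x_i\,x^T\Lambda^ix$ to the triple sum, so the $\Lambda^i$ cancel.

## 4 Main Results

**Theorem 1** (Parrilo [11]). *For a real symmetric matrix $M$, consider the following system in symmetric matrices $\Lambda^1,\dots,\Lambda^n$:*

$$
\begin{aligned}
M-\Lambda^i&\succeq 0, && i=1,\dots,n,\\
\Lambda^i_{ii}&=0, && i=1,\dots,n,\\
\Lambda^i_{jj}+2\Lambda^j_{ij}&=0, && i\ne j,\\
\Lambda^i_{jk}+\Lambda^j_{ki}+\Lambda^k_{ij}&\ge0, && i,j,k\text{ distinct}.
\end{aligned}\tag{4}
$$

*(a) If (4) is feasible, then $M$ is copositive.*

*(b) If $M$ satisfies (1), then (4) is feasible.*

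**Proof:** (a) The last three lines of (4) say that $t_{ijk}$ is zero when an index is repeated, and nonnegative otherwise. For nonzero $x\ge0$, every term on the right of (3) is therefore nonnegative, while $S(x)>0$.

(b) Let $\Lambda^i$ agree with $N$ off the diagonal, and put

$$\Lambda^i_{ii}=0,\qquad \Lambda^i_{jj}=-2N_{ij}\quad(j\ne i).$$

The equations in (4) hold by this choice. The scalar inequalities involve only off-diagonal entries, which are nonnegative. Finally, $N-\Lambda^i$ is a nonnegative diagonal matrix, so $M-\Lambda^i=P+(N-\Lambda^i)\succeq0$. $\square$

This is the entire proof. Part (b) works because each equation in (4) contains exactly one diagonal entry, and that entry occurs in no other scalar constraint. Lowering it cannot destroy $M-\Lambda^i\succeq0$, so it acts as a slack variable. For the same reason, (4) is feasible as soon as some choice of matrices has $M-\Lambda^i\succeq0$ and all $t_{ijk}\ge0$. Under (1), the constant choice $\Lambda^i=N$ does this.

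**Example 1.** *Let $M=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, so that necessarily $P=0$ and $N=M$. The substitution printed in [11] is $\Lambda^k_{ij}=N_{ij}(1-\delta_{ik}-\delta_{jk})$. Here it gives $\Lambda^1=\Lambda^2=0$, and $M-\Lambda^k$ is indefinite. The proof above gives instead*

$$\Lambda^1=\begin{bmatrix}0&1\\1&-2\end{bmatrix},\qquad \Lambda^2=\begin{bmatrix}-2&1\\1&0\end{bmatrix},$$

*with $M-\Lambda^1=\operatorname{diag}(0,2)$ and $M-\Lambda^2=\operatorname{diag}(2,0)$.* $\square$

Two further facts are used in [11] to interpret the test. Theorem 1 does not depend on them, and we include proofs only to keep the account of the hierarchy self-contained. The first is the equivalence discussed in section 2, which we prove by the standard averaging over signs.

**Proposition 1** ([3, 11]). *System (4) is feasible if and only if $F_1$ is a sum of squares.*

**Proof:** If (4) is feasible, substituting $x_i=z_i^2$ in (3) expresses $F_1$ as a sum of squares.

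Conversely, let $F_1$ be a sum of squares, necessarily of cubic forms. Each cubic can be written as

$$f=\sum_i z_i\,\ell_i(x)+\sum_{i<j<k}c_{ijk}\,z_iz_jz_k,$$

with $\ell_i$ linear in $x=(z_1^2,\dots,z_n^2)$. Averaging over the $2^n$ sign changes of $z$ fixes $F_1$ and removes the cross terms from each $f^2$. Hence

$$S(x)\,x^TMx=\sum_i x_i\,x^TQ^ix+\sum_{i<j<k}\gamma_{ijk}\,x_ix_jx_k,$$

with $Q^i\succeq0$ and $\gamma_{ijk}\ge0$. Take $\Lambda^i=M-Q^i$. By (3) and the symmetry of $t$, we have $2t_{ijk}=\gamma_{ijk}$ for $i<j<k$, and $t_{ijk}=0$ when an index is repeated. $\square$

The second fact is that some level accepts any given strictly copositive matrix. In [11] this is deduced from Pólya's theorem [8, Section 2.24]. The quadratic case needs only the symmetrization used in (3), with more indices. The bound and the underlying computation are due to Bomze and de Klerk [3].

**Theorem 2.** *Let $M$ be strictly copositive. Put $\mu=\min\{x^TMx: x\ge0,\ S(x)=1\}>0$ and $D=\max_iM_{ii}$. If $r\ge0$ is an integer with $(r+2)\mu\ge D$, then $S(x)^r\,x^TMx$ has nonnegative coefficients. In particular, $F_r$ is a sum of squares.*

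**Proof:** Let $d=r+2$. Summing over ordered pairs of distinct positions $p,q\in\{1,\dots,d\}$ gives

$$d(d-1)\,S(x)^r\,x^TMx=\sum_{i_1,\dots,i_d}\Big(\sum_{p\ne q}M_{i_pi_q}\Big)x_{i_1}\cdots x_{i_d}.$$

With $v=e_{i_1}+\dots+e_{i_d}$, the inner sum equals $v^TMv-\sum_pM_{i_pi_p}$. This is at least $d^2\mu-dD\ge0$. $\square$

## 5 Examples

The Horn matrix

$$J=\begin{bmatrix}1&-1&1&1&-1\\-1&1&-1&1&1\\1&-1&1&-1&1\\1&1&-1&1&-1\\-1&1&1&-1&1\end{bmatrix}$$

does not satisfy (1), as noted in [5]. We recall the standard reason. Suppose $J=P+N$. The five vectors $v_i=e_i+e_{i+1}$, with indices modulo 5, satisfy $v_i^TJv_i=0$. Thus $v_i^TPv_i=0$, and so $Pv_i=0$. These vectors span $\mathbb R^5$, which forces $P=0$. This is impossible, since $J$ has negative entries.

Baston's forms [2] extend this example to $n=3m+2$ variables, with $m\ge1$ and indices modulo $n$:

$$x^TBx:=S(x)^2-2\sum_{i=1}^n x_i\sum_{j=0}^m x_{i+3j+1}. \tag{5}$$

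The set $\{1,4,\dots,3m+1\}$ is invariant under $d\mapsto n-d$. Therefore, for $0\le d\le n$, the entry $B_{i,i+d}$ equals $-1$ if $d\equiv1\pmod 3$, and $+1$ otherwise. The leading $5\times5$ block of $B$ is $J$, so $B$ does not satisfy (1) either. Baston's extremality theorem is not needed for this conclusion.

**Theorem 3** (Parrilo [11]). *For every $m\ge1$, the matrix $B$ defined by (5) satisfies (4), and*

$$S(x)\,x^TBx=\sum_{i=1}^n x_i\Big(S(x)-2\sum_{j=0}^m x_{i+3j+1}\Big)^2+4\sum_{i=1}^n\ \sum_{1\le k\le j\le m}x_i\,x_{i+3k-2}\,x_{i+3j}. \tag{6}$$

**Proof:** Let $b_i$ be the $i$th column of $B$, and take $\Lambda^i=B-b_ib_i^T$. Then $B-\Lambda^i\succeq0$, and the first sum in (3) is the first sum in (6). If $a,b,c$ denote the entries $B_{ij},B_{jk},B_{ki}$, then

$$t_{ijk}=a+b+c-ab-bc-ca.$$

The indices $i,j,k$ cut the cycle $\mathbb Z_n$ into three arcs, possibly of length zero. The lengths add up to $n\equiv2\pmod3$, so up to order there are three cases:

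| lengths modulo 3 | $a,b,c$ | $t_{ijk}$ |
|:-:|:-:|:-:|
| $0,0,2$ | $+1,+1,+1$ | $0$ |
| $0,1,1$ | $+1,-1,-1$ | $0$ |
| $1,2,2$ | $-1,+1,+1$ | $2$ |

A repeated index produces an arc of length zero, so it falls in one of the first two rows. Hence (4) holds.

For a triple in the last row, let $i$ be the starting point of the unique arc whose length is $1$ modulo 3. The successive lengths are then $3k-2$, $\ 3(j-k)+2$ and $3(m-j)+2$, for unique integers $1\le k\le j\le m$. These triples are therefore exactly the sets $\{i,\ i+3k-2,\ i+3j\}$ in (6), each listed once. Each occurs in six orders in (3), and so receives the coefficient $6\cdot 2/3=4$. $\square$

In particular, (4) is strictly stronger than (1) in every order $n=3m+2\ge5$.

## 6 Conclusions

Theorem 1 follows from one identity and one change of diagonal. The comparison with (1) needs no Gram matrices, no sextic forms and no structure theorem for sums of squares. The gain is confined to this comparison and to the verification of (6), where the table replaces a cancellation left to the reader in [11]. Part (a) of Theorem 1, Proposition 1 and Theorem 2 are proved by essentially known arguments.

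The test remains only a sufficient condition. It is exact for $n\le4$, since (1) already is [5], and it rejects some copositive matrices of order five [6].
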